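# Risk-Averse Bayesian Games with Weight on the Worst Case: Non-Existence of Equilibria and Sharp Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Tao and Xu (2026) prove that risk-averse Bayesian learners with a continuum of types have an equilibrium, assuming among other things that the aleatoric risk measure is continuous in total variation. We determine what remains true without this assumption. First, the assumption is necessary. For every law-invariant convex risk measure that violates it, some two-player game with smooth, strongly convex losses and a smooth type density has no interim $\epsilon$-equilibrium for small $\epsilon$. Second, we find the exact size of the failure for law-invariant coherent risk measures. Suppose that types have densities, that losses are continuous, convex in the own action and valued in $[0,1]$, that actions have dimension at most $d$, and that every player puts weight at most $w$ on the worst case. Then a behavioral $\epsilon$-equilibrium exists whenever $\epsilon$ exceeds
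$$
g_d(w)=1-\frac1w\Big[1-\Big(1-\frac{w}{d+1}\Big)^{d+1}\Big],
$$
and for every $\epsilon<g_d(w)$ some such game has none. For $w=1$, this constant increases with $d$ from $1/4$ to $1/e$. For scalar actions and continuous beliefs, the threshold is one quarter of the aleatoric weight, in pure strategies as well. Below this threshold, both models of Tao and Xu can lack an $\epsilon$-equilibrium in every round of learning, although the game under the true distribution has dominant strategies.

## 1 Introduction

In a Bayesian game, each player observes a private type and acts without seeing the types of its rivals. With a continuum of types, the existence of a Bayesian Nash equilibrium (BNE) depends on the information structure. For risk-neutral players with continuous losses on compact sets, a joint density of the types suffices for an equilibrium in behavioral strategies (Milgrom and Weber, 1985; Balder, 1988). Further convexity and continuity conditions give continuous pure equilibria (Meirowitz, 2003; Guo et al., 2021). The classical games without measurable equilibria, or without approximate ones, therefore have singular type distributions (Simon, 2003; Hellman, 2014; Simon and Tomkowicz, 2018).

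Tao and Xu (2026) extend the existence theory to risk-averse players who learn the type distribution. In their equilibrium among risk-averse Bayesian learners (BNE-RABL), an aleatoric risk measure over the rivals' types is nested inside an epistemic risk measure over an unknown parameter. In their equilibrium based on Bayesian predictive distributions (BNE-BPD), a single risk measure is used. Both existence theorems require the risk measure over the rivals' types to be continuous in total variation.

The expectation, the conditional value-at-risk (CVaR) and the entropic risk measure meet this requirement. Risk measures that keep a fixed weight $w>0$ on the worst outcome do not. Examples are the essential supremum, its mixtures with the expectation, and the largest expectation over the absolutely continuous distributions in a total variation ball of radius $w$. With finitely many types, such preferences cause no difficulty for existence (Aghassi and Bertsimas, 2006; Azrieli and Teper, 2011; Liu, 2026). One may therefore suspect that the continuity condition is only a feature of the proof.

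We show that the condition cannot be weakened, and we compute the cost of dropping it. Approximate equilibria are understood in the interim sense: almost every type must be nearly optimal. Our contributions are the following.

**(a) Existence of approximate equilibria.** For continuous losses in $[0,1]$ that are convex in the own action, and for coherent risk measures, we prove that every player's regret can be brought arbitrarily close to $g_d(w)$ or below it (Theorem 3.1). Here $d$ is the player's action dimension and $w$ is the worst-case weight of its nested risk measure. Beliefs need only have densities. If the densities are continuous, the strategies can be pure and only the aleatoric weight counts (Theorem 3.2).

**(b) Necessity of the continuity condition.** A law-invariant convex risk measure guarantees existence under the remaining assumptions of Tao and Xu if and only if it satisfies their continuity condition (Corollary 4.1). For a coherent risk measure of weight $w$, smooth two-player games with scalar actions already attain the threshold $g_1(w)=w/4$ (Theorem 4.1). The failure persists in every round of learning.

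**(c) Sharpness in every dimension.** In the class of games of Theorem 3.1, the constant $g_d(w)$ is optimal for every $d$ and for every split of $w$ between the two risk measures (Theorem 5.1). The games that show this have many players, some of them risk neutral, and discontinuous densities.

Several ingredients come from earlier work. The fixed-point argument uses the distributional strategies of Milgrom and Weber (1985). The counterexamples feed an infinite chain of amplifiers into a supremum, the device by which Restall (1992) proves $\omega$-inconsistency in Łukasiewicz logic. We make this device tolerate errors by using threshold gates, in the manner of Deligkas et al. (2022). Section 5 borrows the information structure of the electronic mail game (Rubinstein, 1989), and the computation that leads to $1/e$ resembles the minimax regret computation of Bergemann and Schlag (2008). To our knowledge, the necessity statement and the constants $g_d(w)$ are new.

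Section 2 introduces the worst-case weight and the equilibrium notions. Section 3 proves the existence results, Sections 4 and 5 give the lower bounds, and Section 6 concludes. Two auxiliary lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 Risk measures and the worst-case weight

In this paper, a *risk measure* is a monotone, cash invariant, convex and law invariant functional $\rho$ on the bounded random variables of a standard atomless probability space, with $\rho(0)=0$. Through law invariance, it applies to bounded losses on any probability space. It is *coherent* if it is also positively homogeneous.

By Kusuoka (2001), Jouini et al. (2006) and Föllmer and Schied (2011, Section 4.5),
$$
\rho(X)=\sup_{\nu}\Big\{\int \mathrm{CVaR}_\beta(X)\,\nu(d\beta)-\mathrm{pen}(\nu)\Big\},\qquad 
\mathrm{CVaR}_\beta(X):=\min_s\Big\{s+\frac{\mathbb E(X-s)_+}{1-\beta}\Big\}. \tag{2.1}
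$$
Here $\nu$ ranges over the probability measures on $[0,1)$. The penalty takes values in $[0,\infty]$ and has infimum zero. For coherent $\rho$, it takes only the values $0$ and $\infty$.

It follows that $\rho$ is $1$-Lipschitz in the supremum norm, that $\rho(X)\ge\mathbb E X$, and that $\rho(X_m)\uparrow\rho(X)$ whenever $X_m\uparrow X$. Moreover, $\rho(X)$ is a Borel function of the law of $X$.

Let $B_\delta$ be a Bernoulli variable with mean $\delta$, and define
$$
\psi(x):=\lim_{\delta\downarrow0}\rho(xB_\delta),\qquad x\ge0.
$$
The function $\psi$ is convex and nondecreasing, with $0\le\psi(x)\le x$.

**Definition 2.1.** A risk measure has the *Lebesgue property* if $\psi\equiv0$. It has *weight* $w\in[0,1]$ if it is coherent and $\psi(1)=w$, or if it has the Lebesgue property and $w=0$.

Thus every coherent risk measure has a weight, and a risk measure of weight $w$ satisfies $\psi(x)=wx$. The expectation, the CVaR and the entropic risk measure have weight $0$. The essential supremum has weight $1$, and the total variation ball of radius $w$ gives weight $w$. Part (ii) of the next lemma reconciles our terminology with the usual one; compare Jouini et al. (2006).

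**Lemma 2.1.** *Let $\rho$ be a risk measure. Then the following assertions hold.*

*(i) If $X\ge0$ and $\mathbb P(X\ge x)>0$ for some $x\ge 0$, then $\rho(X)\ge\psi(x)$.*

*(ii) The Lebesgue property is equivalent to uniform continuity of $\rho$ in total variation on the laws carried by each bounded interval. It is also equivalent to weak continuity on these sets of laws.*

*(iii) If $\rho$ has weight $w$, then there are risk measures $\rho^{(m)}\uparrow\rho$ with the Lebesgue property, and numbers $w_m\downarrow w$ in $[0,1]$, such that*
$$
1-\rho(X)\ge(1-w_m)\big(1-\rho^{(m)}(X)\big)\qquad\text{whenever }X\le1. \tag{2.2}
$$
*If $w=0$, one may take $\rho^{(m)}=\rho$ and $w_m=0$.*

**Proof.** *Part (i).* This follows from $X\ge x\mathbf 1_{\{X\ge x\}}$.

*Part (ii).* Either form of continuity gives $\rho(xB_\delta)\to0$. Conversely, let $\psi\equiv0$. Suppose that $|X|,|Y|\le b$ and that $E:=\{|X-Y|>\eta\}$ has probability at most $\delta$. For $\lambda\in(0,1)$, we have $X\le\eta+(1-\lambda)Y+\lambda(Y+2b\mathbf 1_E/\lambda)$. Hence
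$$
\rho(X)\le\rho(Y)+\eta+2\lambda b+\lambda\rho(2bB_\delta/\lambda).
$$
Choosing first $\eta,\lambda$ and then $\delta$ small shows that $\rho$ is uniformly continuous in probability on bounded sets. Maximal coupling and Skorokhod's representation then give the two forms of continuity.

*Part (iii).* Only the case $w>0$, in which $\rho$ is coherent, needs a proof. Let $\mathcal K:=\{\mathrm{pen}=0\}$, $\beta_m:=1-1/m$, $w_m:=\rho(B_{1/m})$ and
$$
\rho^{(m)}(X):=\sup_{\nu\in\mathcal K}\int\mathrm{CVaR}_{\beta\wedge\beta_m}(X)\,\nu(d\beta).
$$
These risk measures increase to $\rho$. They have the Lebesgue property because $\rho^{(m)}(xB_\delta)\le m\delta x$.

Fix $\nu\in\mathcal K$. Since $\mathrm{CVaR}_\beta(B_{1/m})=1$ for $\beta\ge\beta_m$, we have $\nu([\beta_m,1))\le w_m$. Put $s:=\int\mathrm{CVaR}_{\beta\wedge\beta_m}(X)\,d\nu$, so that $s\le\mathrm{CVaR}_{\beta_m}(X)$. Then
$$
\int\mathrm{CVaR}_\beta(X)\,d\nu\le s+w_m\big(1-\mathrm{CVaR}_{\beta_m}(X)\big)\le(1-w_m)s+w_m.
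$$
Taking the supremum over $\nu$ gives (2.2). ∎

### 2.2 Bayesian game and approximate equilibrium

Consider one round of the game, with a finite set $N$ of players. Player $i$ has a type $\theta_i\in\Theta_i$, an action $a_i\in\mathcal A_i$ and a loss $c_i(a_i,a_{-i},\theta_i,\theta_{-i})$. It holds a posterior belief $\mu_i$ about a parameter $\zeta$, which lies in a Borel subset $\mathcal Z$ of a Euclidean space. The following assumption is in force throughout.

**Assumption 2.1.** (a) Each $\Theta_i$ is a compact convex Euclidean set with nonempty interior, and $\mathcal A_i\subset\mathbb R^{d_i}$ is nonempty, compact and convex. (b) Each $c_i$ is continuous, and convex in $a_i$. (c) Given $\theta_i$ and $\zeta$, the rivals' types have a Lebesgue density $p_i(\theta_{-i}\mid\theta_i;\zeta)$ that is Borel in all its arguments.

The game is *normalized* if all losses lie in $[0,1]$. It has *continuous beliefs* if $\mathcal Z$ is compact and each $p_i$ is jointly continuous.

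A *behavioral strategy* is a Borel kernel $\sigma_i(da_i\mid\theta_i)$. Pure strategies are the deterministic kernels. Define
$$
V_i(a_i,\sigma_{-i},\theta_i,\zeta):=\rho_i^{\rm al}\big(c_i(a_i,a_{-i},\theta_i,\theta_{-i})\big),\qquad
v_i(a_i,\sigma_{-i},\theta_i):=\rho_i^{\rm ep}\big(V_i(a_i,\sigma_{-i},\theta_i,\zeta)\big).
$$
In the first expression, $\theta_{-i}\sim p_i(\cdot\mid\theta_i;\zeta)$ and the actions $a_j\sim\sigma_j(\cdot\mid\theta_j)$ are drawn independently. In the second, $\zeta\sim\mu_i$. The *regret* of $a_i$ is $v_i(a_i,\sigma_{-i},\theta_i)-\min_a v_i(a,\sigma_{-i},\theta_i)$.

**Definition 2.2.** A profile $\sigma$ is an *$(\epsilon_i)$-equilibrium* if, for every $i$ and almost every $\theta_i$, the measure $\sigma_i(\cdot\mid\theta_i)$ is carried by the actions with regret at most $\epsilon_i$. It is an *$\epsilon$-equilibrium* if this holds with all $\epsilon_i=\epsilon$.

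Changing a strategy on a null set of types does not affect the rivals. Hence "almost every" can be replaced by "every" in the existence results.

A pure $0$-equilibrium is an interim BNE-RABL. The BNE-BPD model is a special case. In it, $p_i$ is player $i$'s conditional predictive density, which does not depend on $\zeta$, the inner risk measure is $\rho^{\rm bp}$, and the outer one is the expectation.

Theorem 5.1 of Tao and Xu (2026) gives a continuous pure BNE-RABL under three further conditions, taken from their Assumption 5.1:

- (T1) $c_i$ is strongly convex in $a_i$, uniformly in its other arguments;
- (T2) the conditional distribution of $\theta_{-i}$ is continuous in $\theta_i$ in total variation, uniformly in $\zeta$;
- (T3) $\rho^{\rm al}$ is uniformly continuous in total variation.

Their Theorem 5.3 is the counterpart for BNE-BPD. We read (T3) for laws on bounded intervals, which is how they use it. By Lemma 2.1(ii), it is then the Lebesgue property. Continuous beliefs imply (T2).

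### 2.3 Notation

For $d\ge1$, $k:=d+1$ and $w\in[0,1]$, we write
$$
g_d(w):=1-\frac1k\sum_{j=0}^{k-1}\Big(1-\frac wk\Big)^j .
$$
For $w>0$, this is the expression in the abstract. The function $g_d$ is continuous and increasing, with $g_d(0)=0$. Table 1 lists some values.

| | $d=1$ | general $d$ | $d\to\infty$ |
|---|---|---|---|
| weight $w>0$ | $w/4$ | $g_d(w)$ | $1-(1-e^{-w})/w$ |
| weight $1$ | $1/4$ | $(d/(d+1))^{d+1}$ | $1/e$ |

Table 1: The approximation threshold.

## 3 Existence of approximate BNE-RABL and BNE-BPD

Without (T3), the objective $v_i$ can be discontinuous in the rivals' strategies. It is, however, an increasing limit of continuous objectives. We look for an action that is nearly optimal for all of these at once, because that requirement is a closed condition.

### 3.1 Existence in behavioral strategies

**Lemma 3.1.** *Let $\mathcal A\subset\mathbb R^d$ be nonempty, compact and convex, and let $w\in[0,1]$. Let $u_1\le u_2\le\cdots$ be continuous convex functions from $\mathcal A$ to $[0,1]$ such that $1-u_r\ge(1-w)(1-u_j)$ whenever $j\le r$. Then some $a\in\mathcal A$ satisfies*
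$$
u_m(a)-\min u_m\le g_d(w)\qquad\text{for all }m.
$$

**Proof.** If $w=0$, all the functions coincide. Let $w>0$. The sets $\{u_m\le\min u_m+g_d(w)\}$ are compact and convex. By Helly's theorem, it suffices to treat $k=d+1$ of the functions, which we relabel $u_1\le\dots\le u_k$.

Let $a_j$ minimize $u_j$ and put $y_j:=1-u_j(a_j)$, so that $1\ge y_1\ge\dots\ge y_k\ge0$. We have $1-u_r(a_j)\ge y_j$ for $j\ge r$, and $1-u_r(a_j)\ge(1-w)y_j$ for $j<r$. For a convex combination $a=\sum_j\lambda_ja_j$, convexity gives
$$
u_r(a)-\min u_r\le y_r-\sum_{j=1}^k\lambda_jy_j+w\sum_{j<r}\lambda_jy_j. \tag{3.1}
$$

For $j=1,\dots,k-1$ in turn, let $\lambda_j$ be the largest number in $[0,1-\sum_{l<j}\lambda_l]$ such that $y_j(1-w\lambda_j)\ge y_{j+1}$. Let $\lambda_k$ be the remaining mass, and put $z_j:=y_1\prod_{l<j}(1-w\lambda_l)$.

As long as some mass remains, the constraint is tight and $z_j=y_j$. Once the mass is used up, $z_j$ stays constant and is at least $y_j$. Consequently,
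$$
z_j\ge y_j\quad\text{and}\quad w\lambda_jy_j=z_j-z_{j+1}\qquad\text{for }j=1,\dots,k.
$$
The right-hand side of (3.1) therefore equals
$$
y_r-\frac{y_1-z_{k+1}}w+y_1-z_r,
$$
which is at most $y_1-(y_1-z_{k+1})/w$. By the inequality of arithmetic and geometric means, $z_{k+1}\le y_1(1-w/k)^k$. The bound is thus at most $y_1g_d(w)\le g_d(w)$. ∎

**Theorem 3.1.** *Consider a normalized game in which $\rho_i^{\rm ep}$ and $\rho_i^{\rm al}$ have weights $w_i^{\rm ep}$ and $w_i^{\rm al}$. Define the nested weight*
$$
w_i:=1-(1-w_i^{\rm ep})(1-w_i^{\rm al}).
$$
*Then a behavioral $(\epsilon_i)$-equilibrium exists whenever $\epsilon_i>g_{d_i}(w_i)$ for all $i$. For the players with $w_i=0$, one may take $\epsilon_i=0$.*

**Proof.** *Step 1: strategy spaces.* Identify $\sigma_i$ with the measure $d\theta_i\,\sigma_i(da_i\mid\theta_i)$ on $\Theta_i\times\mathcal A_i$. Under weak convergence, these measures form a compact, convex and metrizable set. Suppose that $\sigma_j^l\to\sigma_j$ for all $j$ in a set $J$ of players. Then
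$$
\int h\,d\bigotimes_{j\in J}\sigma_j^l\to\int h\,d\bigotimes_{j\in J}\sigma_j\qquad\text{for all }h\in L^1\big(\Theta_J;C(\mathcal A_J)\big). \tag{3.2}
$$
Indeed, this holds for continuous $h$, such $h$ are dense, and the type marginal does not depend on $l$.

*Step 2: approximating objectives.* Let $V_i^{(m)}$ and $v_i^{(m)}$ be the objectives obtained by replacing both risk measures with their $m$-th approximations from Lemma 2.1(iii). The functions $v_i^{(m)}$ take values in $[0,1]$. They are convex in $a_i$, Borel in $\theta_i$ and nondecreasing in $m$.

Fix $\theta_i$. By (3.2) and the uniform continuity of $c_i$, the law of the loss is weakly continuous in $(a_i,\sigma_{-i})$ for each $\zeta$. Applying Lemma 2.1(ii) to the inner and then to the outer risk measure shows that $v_i^{(m)}$ is continuous in $(a_i,\sigma_{-i})$.

For each fixed $m'$,
$$
\lim_m v_i^{(m)}\ge\lim_m\rho_i^{{\rm ep},(m')}\big(V_i^{(m)}\big)=\rho_i^{{\rm ep},(m')}(V_i).
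$$
Letting $m'\to\infty$ gives $v_i^{(m)}\uparrow v_i$.

By (2.2), $V_i\le(1-w^{\rm al}_{i,m})V_i^{(m)}+w^{\rm al}_{i,m}$. The convexity of $\rho_i^{\rm ep}$ and a second use of (2.2) yield
$$
1-v_i\ge(1-w^{\rm al}_{i,m})\big(1-\rho_i^{\rm ep}(V_i^{(m)})\big)\ge(1-w_{i,m})\big(1-v_i^{(m)}\big), \tag{3.3}
$$
where $w_{i,m}:=1-(1-w^{\rm ep}_{i,m})(1-w^{\rm al}_{i,m})$ decreases to $w_i$.

*Step 3: fixed point.* Choose $m_0$ such that $g_{d_i}(w_{i,m_0})\le\epsilon_i$ for all $i$. If $w_i=0$, then $w_{i,m_0}=0$, so $\epsilon_i=0$ is allowed. Define
$$
D_i(a_i,\sigma_{-i},\theta_i):=\sum_{m\ge m_0}2^{-m}\Big[v_i^{(m)}(a_i,\sigma_{-i},\theta_i)-\min_a v_i^{(m)}(a,\sigma_{-i},\theta_i)-\epsilon_i\Big]_+ .
$$
By (3.3), the sequence $(v_i^{(m)})_{m\ge m_0}$ satisfies the hypothesis of Lemma 3.1 with $w=w_{i,m_0}$. Hence $\min_{a_i}D_i=0$ for all $\sigma_{-i}$ and $\theta_i$.

The function $D_i$ is bounded, Borel in $\theta_i$ and continuous in $(a_i,\sigma_{-i})$. If $\sigma^l\to\sigma$, dominated convergence gives
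$$
\int\max_{a_i}\big|D_i(a_i,\sigma^l_{-i},\theta_i)-D_i(a_i,\sigma_{-i},\theta_i)\big|\,d\theta_i\to0.
$$
Together with (3.2), this shows that $U_i(\sigma):=\int D_i\,d\sigma_i$ is continuous. It is affine in $\sigma_i$, and its minimum over $\sigma_i$ is zero by the measurable maximum theorem.

The Kakutani–Fan–Glicksberg theorem now gives a profile $\sigma$ with $U_i(\sigma)=0$ for all $i$; see Aliprantis and Border (2006, Chapters 17–18) for both theorems. Thus, $\sigma_i$-almost everywhere,
$$
v_i^{(m)}\le\min v_i^{(m)}+\epsilon_i\le\min v_i+\epsilon_i\qquad\text{for all }m\ge m_0.
$$
Letting $m\to\infty$ completes the proof. ∎

When all weights vanish, the theorem gives an exact equilibrium without (T2). This equilibrium is pure if the losses are strongly convex in the own action.

### 3.2 Existence in pure strategies under continuous beliefs

**Theorem 3.2.** *Consider a normalized game with continuous beliefs. Let $\rho_i^{\rm al}$ have weight $w_i^{\rm al}$, and let $\rho_i^{\rm ep}$ be an arbitrary risk measure. Then a pure $(\epsilon_i)$-equilibrium exists whenever $\epsilon_i>g_{d_i}(w_i^{\rm al})$ for all $i$.*

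**Proof.** The law of the loss is now weakly continuous in $(a_i,\sigma_{-i},\theta_i,\zeta)$, which ranges over a compact set. Hence $V_i^{(m)}$ is uniformly continuous, and $\rho_i^{\rm ep}(V_i^{(m)})$ is continuous. The latter functions increase to $v_i$ and satisfy the first inequality in (3.3). Using them in Step 3 above, we obtain a behavioral $(\epsilon_i')$-equilibrium $\sigma$ with $\epsilon_i'<\epsilon_i$.

Let $K_j$ be the set of pairs $(\theta_j,a_j)\in\operatorname{supp}\sigma_j$ whose regret against $\sigma_{-j}$ is at most $\epsilon'_j$. By Lemma A.2, there are pure strategies $f_j^l\to\sigma_j$ that have the same support as $\sigma_j$ and whose graphs lie in $K_j$ almost everywhere.

Fix $(a_i,\theta_i,\zeta)$. The essential supremum of the loss is the supremum of $c_i$ over the intersection of $\prod_{j\ne i}\operatorname{supp}\sigma_j$ with the open set $\{p_i(\cdot\mid\theta_i;\zeta)>0\}$. It is therefore the same under $f^l_{-i}$ as under $\sigma_{-i}$. We claim that
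$$
\sup_{a_i,\theta_i,\zeta}\big|V_i(a_i,f^l_{-i},\theta_i,\zeta)-V_i(a_i,\sigma_{-i},\theta_i,\zeta)\big|\to0.
$$
Otherwise, the difference stays away from zero along a convergent subsequence of points $(a_i^l,\theta_i^l,\zeta^l)$. Along it, the two laws of the loss have the same limit and equal essential suprema, which contradicts Lemma A.1.

It follows that $v_i(\cdot,f^l_{-i},\cdot)\to v_i(\cdot,\sigma_{-i},\cdot)$ uniformly. Hence $f^l$ is an $(\epsilon_i)$-equilibrium for large $l$. ∎

## 4 Non-existence of BNE-RABL and BNE-BPD in smooth games

### 4.1 A two-player game without approximate equilibria

**Theorem 4.1.** *Let $\rho$ be a risk measure, and let*
$$
0\le\epsilon<\gamma:=\max_{0\le x\le1}(1-x)\psi(x).
$$
*There is a normalized two-player game with $\Theta_i=\mathcal A_i=[0,1]$ and $\mathcal Z=[0,1/2]$ for which the following assertions hold.*

*(i) The losses are $C^\infty$ and strongly convex in the own action. The joint density $p(\theta;\zeta)$ is $C^\infty$, and its marginals are at least $1/4$. In particular, beliefs are continuous and (T1)–(T2) hold.*

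*(ii) Let $\rho^{\rm al}=\rho^{\rm bp}=\rho$ for both players, let the epistemic risk measures be arbitrary, and let $\mu_i(\{0\})=0$ for $i=1,2$. Then neither the BNE-RABL model nor the BNE-BPD model has an $\epsilon$-equilibrium, even in behavioral strategies.*

*(iii) If $\zeta=0$ is known, then the action $0$ is strictly dominant for every type.*

**Proof.** *Step 1: types.* Consider nodes $n=0,1,2,\dots$. Even nodes belong to player 1 and odd nodes to player 2. Join $n$ to $n+1$ for every $n$, and join $0$ to every odd node. Divide the nodes into six classes:
$$
C_0=\{0\},\qquad C_1=\{1\},\qquad C_s=\{s,s+4,s+8,\dots\}\quad\text{for }s=2,3,4,5.
$$
Choose disjoint nondegenerate closed intervals $J_0,\dots,J_5\subset(0,1/2)$. Choose smooth functions $\iota_s:[0,1]\to[0,1]$, equal to $1$ on $J_s$, with disjoint supports in $(0,1/2)$. Represent the nodes by pairwise disjoint nonempty open intervals $I_n$, with $I_n\subset J_s$ for $n\in C_s$.

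Let $\phi_n\ge0$ be smooth with $\{\phi_n>0\}=I_n$, and let $\phi$ be a smooth probability density on $[0,1]$ that vanishes on $[0,1/2]$. Put
$$
p^0(\theta):=\frac{\phi(\theta_1)+\phi(\theta_2)}2,\qquad
p^1(\theta):=\sum\lambda_{mn}\phi_m(\theta_1)\phi_n(\theta_2),\qquad
p(\theta;\zeta):=(1-\zeta)p^0(\theta)+\zeta p^1(\theta).
$$
The sum runs over the edges, with $m$ even and $n$ odd. The coefficients $\lambda_{mn}>0$ decrease fast enough for convergence with all derivatives, and are scaled so that $p^1$ is a probability density. The marginals of $p$ are at least $1/4$.

For $\zeta>0$, a type in $I_n$ has a positive conditional density on the interval of each neighbor of $n$. The rest of its conditional mass lies in $(1/2,1]$.

*Step 2: losses.* Fix $\epsilon'\in(\epsilon,\gamma)$. Let $x\in(0,1)$ attain $\gamma$, and put $\alpha:=\psi(x)$, so that $\gamma=\alpha(1-x)$. Set $b_0:=\epsilon'/\alpha$ and $b_2:=1-x$, and choose $b_1\in(b_0,b_2)$. For $j=1,2$, let $\chi_j:[0,1]\to[0,1]$ be smooth, equal to $0$ on $[0,b_{j-1}]$ and to $1$ on $[b_j,1]$. Define the signals
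$$
\begin{aligned}
S_1&:=\iota_0(\theta_1)\,(\iota_1+\iota_3+\iota_5)(\theta_2)\,\chi_2(a_2)+\big[\iota_2(\theta_1)(\iota_1+\iota_5)(\theta_2)+\iota_4(\theta_1)\iota_3(\theta_2)\big]\chi_1(a_2),\\
S_2&:=\iota_1(\theta_2)\,\iota_0(\theta_1)\,\big(1-\chi_1(a_1)\big)+\big[\iota_3(\theta_2)\iota_2(\theta_1)+\iota_5(\theta_2)\iota_4(\theta_1)\big]\chi_1(a_1),
\end{aligned}
$$
and the losses $c_i:=\alpha a_i+(1-a_i)S_i\in[0,1]$. Along the edges, the signals are as follows:

- node $0$ receives $\chi_2$ of the action of each odd node;
- node $1$ receives $1-\chi_1$ of the action of node $0$;
- each node $n\ge2$ receives $\chi_1$ of the action of node $n-1$.

A node receives the signal zero from its other neighbors and from the rival types in $(1/2,1]$.

*Step 3: two rules.* Suppose that $\sigma$ is an $\epsilon'$-equilibrium of the BNE-RABL model. Call a node *low* if its types almost surely play actions in $[0,b_0]$, and *high* if they almost surely play actions in $[b_2,1]$. The null events of a type in $I_n$ are the same for all such types and all $\zeta>0$.

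(R0) *If the signal of a node is almost surely $0$, then the node is low.* Indeed, in this case $v_i(a)=\alpha a$.

(R1) *If the signal of a node equals $1$ with positive probability, then the node is high.* Indeed, $v_i(1)=\alpha$. Lemma 2.1(i) and the monotonicity of $\rho^{\rm ep}$ give $v_i(a)\ge\alpha a+\psi(1-a)$. If $a\le b_2$, then $1-a\ge x$, and convexity gives $\psi(1-a)\ge\alpha(1-a)/x$. The regret of such an action is at least
$$
\alpha(1-a)\Big(\frac1x-1\Big)\ge\alpha(1-x)=\gamma>\epsilon'.
$$

*Step 4: contradiction.* Suppose first that some node $n\ge1$ plays above $b_1$ with positive probability. By (R1), the nodes $n+1,n+2,\dots$ are all high. Some of them are odd, so node $0$ is high. Node $1$ then receives the signal $0$. By (R0) and induction, all nodes $1,2,\dots$ are low, which contradicts the choice of $n$.

Suppose instead that all nodes $n\ge1$ almost surely play at most $b_1$. Then node $0$ is low by (R0), and so node $1$ is high by (R1). This is again a contradiction.

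In the BNE-BPD model, player $i$'s predictive density is $p(\cdot;\bar\zeta_i)$, where $\bar\zeta_i=\mathbb E_{\mu_i}\zeta>0$. The same argument applies.

*Step 5: strong convexity.* Replace $c_i$ by $(1-\kappa)c_i+\kappa a_i^2$, where $0<2\kappa\le\epsilon'-\epsilon$. Every loss changes by at most $\kappa$, so every regret changes by at most $2\kappa$. This proves (i) and (ii).

If $\zeta=0$, then almost surely at least one type exceeds $1/2$, so the signals vanish. The loss is then $(1-\kappa)\alpha a_i+\kappa a_i^2$, which proves (iii). ∎

If $\rho$ has weight $w$, then $\gamma=w/4=g_1(w)$. By Theorems 3.2 and 4.1, $w/4$ is therefore the exact threshold for normalized games with continuous beliefs and scalar actions, in pure and in behavioral strategies. An arbitrarily small weight on the worst case can destroy existence.

Learning does not repair the failure. Let the true parameter be $\zeta^*=0$, and let the priors be uniform. Almost surely, the posterior density in round $t$ is proportional to $(1-\zeta)^{t-1}$, so its mean-squared error is at most $2/((t+1)(t+2))$. The game under the true distribution has dominant strategies. Nevertheless, part (ii) applies in every round, with the same $\epsilon$.

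### 4.2 A necessary and sufficient condition on the risk measure

The density in Theorem 4.1 vanishes on an open set. If the losses need not be normalized, the type distribution can also be given full support.

**Corollary 4.1.** *Let $\rho$ be a risk measure, and consider games in which all players use $\rho^{\rm al}=\rho$. The following statements are equivalent.*

*(i) $\rho$ has the Lebesgue property, that is, (T3) holds.*

*(ii) Every game satisfying (T1) and (T2) has a continuous pure equilibrium.*

*(iii) A behavioral $\epsilon$-equilibrium exists for all $\epsilon>0$ in every two-player game that has smooth, strongly convex losses and a known smooth type density with full support and positive marginals.*

**Proof.** The implication (i) ⇒ (ii) is Theorem 5.1 of Tao and Xu (2026), and (ii) ⇒ (iii) is immediate.

Suppose that (i) fails. Then $\psi(x)\to\infty$ as $x\to\infty$, by convexity. Multiplying all losses by $b>0$ amounts to replacing $\rho$ by $\rho(b\,\cdot)/b$. We may therefore assume that $\gamma>0$, and use Steps 1 and 2 of the preceding proof.

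Choose compact nowhere dense sets $F_n\subset I_n$ of positive measure. The closure $F$ of their union satisfies $F\cap I_n=F_n$, and so it is nowhere dense. Let $\vartheta\ge0$ be a smooth function with zero set $F$. Take the density proportional to $p^0+p^1+\vartheta(\theta_1)\vartheta(\theta_2)$, which has full support.

Choose a seventh interval $J_6$ and cutoff $\iota_6$, with support in $(0,1/2)$ disjoint from the other supports. For a large constant $L$, add to $c_i$ the term
$$
L\,\iota_6(\theta_{-i})\big[\iota_0(\theta_i)(1-a_i)+(1-\iota_0(\theta_i))a_i\big].
$$

Consider an $\epsilon'$-equilibrium. A type in $I_n\setminus F_n$ gives positive probability to $J_6$. For $n\ge1$, it has $v_i(a)\ge\psi(La)$ and $v_i(0)\le1$, so it plays at most $b_0$ when $L$ is large. For $n=0$, it has $v_i(a)\ge\psi(L(1-a))$ and $v_i(1)\le1$, so it plays at least $b_2$. In both cases, it sends only zero signals.

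A type in $F_n$ gives no mass to the support of $\iota_6$ and has the same null events as before. Hence Steps 3 and 4 apply with $F_n$ in place of $I_n$, and they give a contradiction. Adding $\kappa a_i^2$ to the losses, with $2\kappa<\epsilon'$, yields a game that violates (iii). ∎

**Remark 4.1.** The density in these examples must vanish somewhere. Suppose that beliefs are continuous and the conditional densities are strictly positive. For every $\eta>0$, nearby types then satisfy $p_i(\cdot\mid\theta_i';\zeta)\ge(1-\eta)p_i(\cdot\mid\theta_i;\zeta)$. For laws on $[0,1]$, the inequality $P'\ge(1-\eta)P$ implies $\mathrm{CVaR}_\beta(P')\ge(1-\eta)\mathrm{CVaR}_\beta(P)$, and hence $\rho(P')\ge\rho(P)-\eta$ by (2.1). Thus $v_i$ is continuous in $\theta_i$, uniformly over the rivals' strategies. This is the only use that the existence proof of Tao and Xu makes of (T3).

## 5 Sharpness of the guarantee in every dimension

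We first exhibit a family of functions for which Lemma 3.1 is tight. Fix $d\ge1$ and $w\in(0,1]$. Put $k:=d+1$ and $y_j:=(1-w/k)^{j-1}$. Let $\Delta$ be the $d$-dimensional simplex with vertices $\mathbf e_1,\dots,\mathbf e_k$. For $a=(a^1,\dots,a^k)\in\Delta$ and $r=1,\dots,k$, define
$$
h(a):=1-\sum_{j=1}^ky_ja^j,\qquad H_r(a):=\sum_{j<r}y_ja^j,\qquad G_r(a):=h(a)+wH_r(a)-h(\mathbf e_r).
$$
Note that $0\le h\le h+H_r\le1$.

**Lemma 5.1.** *For every $a\in\Delta$, we have $\max_rG_r(a)\ge g_d(w)$.*

**Proof.** Put $\Pi_0:=1$ and $\Pi_j:=(1-y_k/y_j)/w$ for $j\ge1$. This sequence decreases to $\Pi_k=0$, where $\Pi_1\le(k-1)/k$ by Bernoulli's inequality. Hence $\pi_r:=\Pi_{r-1}-\Pi_r$ defines a probability vector. At a vertex,
$$
\sum_r\pi_rG_r(\mathbf e_j)=\sum_r\pi_ry_r-y_j+wy_j\Pi_j=\sum_r\pi_ry_r-y_k.
$$
This does not depend on $j$, so the affine function $\sum_r\pi_rG_r$ is constant on $\Delta$. At the barycenter, $wH_r=1-y_r$, and so every $G_r$ equals $1-\frac1k\sum_jy_j=g_d(w)$. ∎

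It remains to build a game in which some player faces an index $r$ that is bad for an action it plays.

**Theorem 5.1.** *Let $\rho^{\rm ep}$ and $\rho^{\rm al}$ have weights $w^{\rm ep}$ and $w^{\rm al}$, and let $w:=1-(1-w^{\rm ep})(1-w^{\rm al})$. Let $d\ge1$ and $0\le\epsilon<g_d(w)$. Then there is a normalized game with no behavioral $\epsilon$-equilibrium that has the following properties.*

*(i) The losses are strongly convex in the own action. The conditional densities come from a joint density $p(\theta;\zeta)$, and all players share one belief about $\zeta$.*

*(ii) Some players have $d$-dimensional actions and use $(\rho^{\rm ep},\rho^{\rm al})$. The others have scalar actions and are risk neutral.*

*If $w^{\rm ep}=0$, the joint density can be taken independent of $\zeta$, so the result also covers BNE-BPD.*

**Proof.** Write $g:=g_d(w)$, and note that $g<1/e$. Choose
$$
\epsilon'\in(\epsilon,g),\qquad0<\delta<\min\{0.01,\,g-\epsilon'\},\qquad\tau:=\frac1{2k},
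$$
and an integer $M\ge1/(4\delta\tau^2)$. By Chebyshev's inequality, an average of $M$ independent $[0,1]$-valued variables is within $\tau$ of its mean with probability at least $1-\delta$.

*Step 1: information.* A state is a pair $\omega=(r,n)$, with a *level* $r\in\{2,\dots,k\}$ and an integer $n\ge1$. Let $P(r,n)$ be proportional to $\delta^n$. The common belief about $\zeta$ is uniform on $\mathcal Z=[0,1]$. Partition $\mathcal Z$ into a set $Z_0$ of measure $1-\delta$ and sets $Z_\omega$ of positive measure, one for each state. For $\zeta\in Z_0$, the state has law $P$. For $\zeta\in Z_\omega$, it is set to $\omega$ with probability $1-\delta$ and is otherwise drawn from $P$. If $w^{\rm ep}=0$, take $Z_0=\mathcal Z$ instead.

There are $3M+1$ players:

- $M$ *principals*, who observe nothing;
- two teams of $M$ *relays*, numbered $s=0,1$, whose members observe $r$ and the element $\ell$ of $\{n-1,n\}$ that has parity $s$, called their *stage*;
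- one *messenger*, who observes $(r,n)$.

Encode the possible observations of each player by disjoint subintervals of $[0,1]$. Given the state, the types are independent and uniform on the corresponding intervals. This defines a joint density. Types outside these intervals have density zero and are given arbitrary conditional densities.

A relay at stage $\ell\ge1$ knows that $n\in\{\ell,\ell+1\}$. Under $P$, it gives probability $1/(1+\delta)$ to $n=\ell$. After averaging over $\zeta$, it therefore believes with probability at least $1-2\delta$ that the other team is at stage $\ell-1$.

*Step 2: losses.* The principals have action set $\Delta$ and use $(\rho^{\rm ep},\rho^{\rm al})$. The other players have action set $[0,1]$ and use expectations.

Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,0.4]$ and to $1$ on $[0.6,1]$. For $r=1,\dots,k$, let $\chi_r:\Delta\to[0,1]$ be continuous, equal to $0$ where $G_r\le\epsilon'+\delta$ and to $1$ where $G_r\ge g$. Let $X_r$ be the average of $\chi_r$ over the actions of the principals, and let $Y_s$ be the average of $\chi$ over the actions of team $s$. Put $\Lambda(z):=\min\{1,z/\tau\}$.

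A relay or the messenger who plays $a$ has loss $T(1-a)+(1-T)a$, where the target $T$ is

- $\Lambda(X_r)$ for a relay at stage $0$ and level $r$;
- $\Lambda(Y_{1-s})$ for a relay of team $s$ at a stage $\ell\ge1$;
- $1-\Lambda(1-Y_s)$ for the messenger, where $s$ is the parity of $n-1$.

A principal who plays $a$ has loss $h(a)+\chi(a_{\rm mes})H_r(a)$. Here $a_{\rm mes}$ is the messenger's action, and $r$ is read from the messenger's type.

These losses distinguish only finitely many groups of observations of each player. Encode different groups inside disjoint closed intervals, and interpolate the losses between them by a partition of unity. The losses are then continuous, affine in the own action and valued in $[0,1]$.

*Step 3: the relays and the messenger.* Suppose that $\sigma$ is an $\epsilon'$-equilibrium. If the expected target is at most $3\delta$, then the action $a$ has regret at least $0.94a$. Since $\epsilon'<1/e$, this forces $a\le0.4$, and hence $\chi(a)=0$. Likewise, an expected target of at least $1-3\delta$ forces $\chi(a)=1$.

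For $r=1,\dots,k$, put $x_{r,-1}:=\mathbb EX_r$. For $r\ge2$ and $\ell\ge0$, let $x_{r,\ell}$ be the mean of $Y_s$ when team $s$ is at level $r$ and stage $\ell$. Given the state, all actions are independent. Step 1 and the choice of $M$ therefore give, for $\ell\ge0$,
$$
x_{r,\ell-1}=0\ \Longrightarrow\ x_{r,\ell}=0,\qquad\qquad x_{r,\ell-1}\ge1/k\ \Longrightarrow\ x_{r,\ell}=1. \tag{5.1}
$$
Since $2\tau\le1/2$, the messenger in state $(r,n)$ almost surely satisfies
$$
x_{r,n-1}\le1/2\ \Longrightarrow\ \chi(a_{\rm mes})=0,\qquad\qquad x_{r,n-1}=1\ \Longrightarrow\ \chi(a_{\rm mes})=1. \tag{5.2}
$$

Call a level $r\ge2$ *active* if $x_{r,\ell}>1/2$ for some $\ell\ge0$. In that case, $x_{r,\ell+1}=1$, and so $\chi(a_{\rm mes})=1$ in the state $(r,\ell+2)$. If $r$ is not active, then $\chi(a_{\rm mes})=0$ in all states of level $r$. By (5.1), level $r$ is active if $x_{r,-1}\ge1/k$, and it is not active if $x_{r,-1}=0$.

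*Step 4: the principals.* Let $r^*$ be the largest active level, with $r^*:=1$ if there is none. We claim that $x_{r^*,-1}>0$. For $r^*\ge2$, this follows from Step 3. If $r^*=1$, then $x_{r,-1}<1/k$ for all $r\ge2$, while Lemma 5.1 gives $\sum_{r=1}^kx_{r,-1}\ge1$. This proves the claim. Hence some principal plays, with positive probability, an action $a$ such that
$$
G_{r^*}(a)>\epsilon'+\delta. \tag{5.3}
$$

The action $\mathbf e_{r^*}$ yields the constant loss $h(\mathbf e_{r^*})$. Indeed, $H_r(\mathbf e_{r^*})=0$ for $r\le r^*$, and $\chi(a_{\rm mes})=0$ at all higher levels. We next show that
$$
v(a)\ge h(a)+wH_{r^*}(a)-\delta. \tag{5.4}
$$
This is clear if $r^*=1$, because $H_1=0$. Otherwise, let $\omega$ be a state of level $r^*$ in which $\chi(a_{\rm mes})=1$, and write $H:=H_{r^*}(a)$. The state $\omega$ has positive probability under every $\zeta$. By Lemma 2.1(i), $V\ge h(a)+w^{\rm al}H$ for all $\zeta$, which proves (5.4) when $w^{\rm ep}=0$.

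When $w^{\rm ep}>0$, the inequality $\rho^{\rm al}\ge\mathbb E$ also gives $V\ge h(a)+(1-\delta)H$ on $Z_\omega$. Consequently,
$$
V+\delta\ge h(a)+w^{\rm al}H+(1-w^{\rm al})H\,\mathbf 1_{Z_\omega}.
$$
Applying $\rho^{\rm ep}$ and Lemma 2.1(i) gives (5.4), since $w=w^{\rm al}+w^{\rm ep}(1-w^{\rm al})$.

By (5.3) and (5.4), the regret of $a$ is at least $G_{r^*}(a)-\delta>\epsilon'$, a contradiction. Finally, replace each loss by $(1-\kappa)c_i+\kappa\|a_i\|^2$, with $0<2\kappa\le\epsilon'-\epsilon$. This gives strongly convex losses and leaves no $\epsilon$-equilibrium. ∎

Combining Theorems 3.1 and 5.1, we obtain the exact threshold.

**Corollary 5.1.** *Let $d\ge1$ and $w\in(0,1]$. Consider the normalized games with action dimensions at most $d$ in which every risk measure is coherent or has the Lebesgue property, and every nested weight is at most $w$. If $\epsilon>g_d(w)$, then all these games have a behavioral $\epsilon$-equilibrium. If $\epsilon<g_d(w)$, then some of them have none.*

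## 6 Concluding Remarks

The continuity condition that Tao and Xu (2026) impose on the aleatoric risk measure is the weakest condition on that measure under which their existence theorem holds. Their applications, which use the expectation, the CVaR and the entropic risk measure, satisfy it. For coherent risk measures that do not, the best general guarantee depends only on the worst-case weight and the action dimension, and equals $g_d(w)$.

Two questions remain open. First, we have not decided whether an $\epsilon$-equilibrium always exists at $\epsilon=g_d(w)$ when $w>0$. Second, the games of Theorem 5.1 have discontinuous beliefs, and their number of players grows as $\epsilon$ approaches $g_d(w)$. For games with continuous beliefs, aleatoric weight $w$ and $d\ge2$, our results place the threshold between $w/4$ and $g_d(w)$, but do not determine it.

## Appendix A. Auxiliary results

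**Lemma A.1.** *Let $\rho$ be a risk measure that has a weight. Let $X_l,Y_l$ take values in $[0,1]$, with $\operatorname{ess\,sup}X_l=\operatorname{ess\,sup}Y_l$. If the laws of $X_l$ and $Y_l$ converge weakly to the same law $P$, then $\rho(X_l)-\rho(Y_l)\to0$.*

**Proof.** By Lemma 2.1(ii), we may assume that $\rho$ is coherent. Put $\mathrm{CVaR}_1:=\operatorname{ess\,sup}$. For each bounded $X$, the map $\beta\mapsto\mathrm{CVaR}_\beta(X)$ is continuous on $[0,1]$. Hence (2.1) is a maximum over the weak closure of $\{\mathrm{pen}=0\}$ among the probability measures on $[0,1]$, which is compact.

Let $\nu_l$ attain this maximum for $X_l$. Every subsequence has a further subsequence along which $\nu_l\to\nu$ and $\operatorname{ess\,sup}X_l\to b$. Define $Q(\beta):=\mathrm{CVaR}_\beta(P)$ for $\beta<1$, and $Q(1):=b$. Both $\mathrm{CVaR}_\beta(X_l)$ and $\mathrm{CVaR}_\beta(Y_l)$ converge to $Q(\beta)$, pointwise on $[0,1]$ and uniformly on compact subsets of $[0,1)$.

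Bounded convergence gives $\liminf\rho(Y_l)\ge\int Q\,d\nu$. If $\beta_0<1$ is not an atom of $\nu$, then
$$
\limsup\rho(X_l)\le\int_{[0,\beta_0]}Q\,d\nu+b\,\nu((\beta_0,1]).
$$
The right-hand side tends to $\int Q\,d\nu$ as $\beta_0\uparrow1$. Thus $\limsup(\rho(X_l)-\rho(Y_l))\le0$, and the assertion follows by symmetry. ∎

**Lemma A.2.** *Let $\sigma$ be a behavioral strategy of one player, viewed as a measure on $\Theta\times\mathcal A$. Let $K\subset\operatorname{supp}\sigma$ be a Borel set of full measure. Then there are pure strategies $f^l\to\sigma$ that have the same support as $\sigma$ and satisfy $(\theta,f^l(\theta))\in K$ for almost every $\theta$.*

**Proof.** For a Borel set $B\subset\mathcal A$, let $T(B):=\{\theta:\sigma(B\mid\theta)>0\}$. For almost every $\theta\in T(B)$, the section of $K$ at $\theta$ meets $B$. Aumann's measurable selection theorem (Aliprantis and Border, 2006, Chapter 18) gives a Borel map $s_B$ such that $s_B(\theta)\in B$ and $(\theta,s_B(\theta))\in K$ almost everywhere on $T(B)$.

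Fix $l$. Partition $\mathcal A$ into finitely many Borel sets $B$ of diameter less than $1/l$. Partition $\Theta$ into finitely many Borel sets $Q$ of diameter less than $1/l$, each of which lies inside or outside every $T(B)$. Split each $Q$ into sets $Q_B$ of Lebesgue measure $\sigma(Q\times B)$, and put $f^l:=s_B$ on $Q_B$. Then $f^l$ and $\sigma$ give the same mass to every $Q\times B$.

Next, from a countable base of open boxes, list those $U_n\times B_n$ that have positive $\sigma$-mass. Choose pairwise disjoint sets $E_n\subset U_n\cap T(B_n)$ of positive measure, with total measure less than $1/l$. To obtain them, take subsets each of which has at most one third of the measure of the preceding one, and delete from each all the later ones. Reset $f^l:=s_{B_n}$ on $E_n$.

The graph of $f^l$ lies in $K$ almost everywhere, and $f^l$ charges every listed box. Its support is therefore that of $\sigma$. The modified set has measure less than $1/l$, so $f^l\to\sigma$. ∎

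## References

Aghassi, M. and Bertsimas, D. (2006). Robust game theory. *Mathematical Programming*, 107:231–273.

Aliprantis, C. D. and Border, K. C. (2006). *Infinite Dimensional Analysis*. Springer, 3rd edition.

Azrieli, Y. and Teper, R. (2011). Uncertainty aversion and equilibrium existence in games with incomplete information. *Games and Economic Behavior*, 73:310–317.

Balder, E. J. (1988). Generalized equilibrium results for games with incomplete information. *Mathematics of Operations Research*, 13:265–276.

Bergemann, D. and Schlag, K. H. (2008). Pricing without priors. *Journal of the European Economic Association*, 6:560–569.

Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. arXiv:2209.15149.

Föllmer, H. and Schied, A. (2011). *Stochastic Finance: An Introduction in Discrete Time*. De Gruyter, 3rd edition.

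Guo, S., Xu, H., and Zhang, L. (2021). Existence and approximation of continuous Bayesian Nash equilibria in games with continuous type and action spaces. *SIAM Journal on Optimization*, 31:2481–2507.

Hellman, Z. (2014). A game with no Bayesian approximate equilibria. *Journal of Economic Theory*, 153:138–151.

Jouini, E., Schachermayer, W., and Touzi, N. (2006). Law invariant risk measures have the Fatou property. *Advances in Mathematical Economics*, 9:49–71.

Kusuoka, S. (2001). On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3:83–95.

Liu, S. (2026). Games with incomplete information played by risk-revising players. arXiv:2603.19738.

Meirowitz, A. (2003). On the existence of equilibria to Bayesian games with non-finite type and action spaces. *Economics Letters*, 78:213–218.

Milgrom, P. R. and Weber, R. J. (1985). Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10:619–632.

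Restall, G. (1992). Arithmetic and truth in Łukasiewicz's infinitely valued logic. *Logique et Analyse*, 139–140:303–312.

Rubinstein, A. (1989). The electronic mail game: Strategic behavior under "almost common knowledge". *American Economic Review*, 79:385–391.

Simon, R. S. (2003). Games of incomplete information, ergodic theory, and the measurability of equilibria. *Israel Journal of Mathematics*, 138:73–92.

Simon, R. S. and Tomkowicz, G. (2018). A Bayesian game without $\epsilon$-equilibria. *Israel Journal of Mathematics*, 227:215–231.

Tao, Y. and Xu, H. (2026). Risk-averse Bayesian games with an unknown type distribution: Bayesian learning, equilibrium analysis, and finite-sample guarantees. arXiv:2609.08274.
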